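# Lexicographic Sensitivities of Nonsmooth Ordinary Differential Equations Lie in Clarke's Jacobian and, under Lexicographic Semismoothness, in the B-Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** For a Carathéodory ordinary differential equation (ODE) with a Lipschitz, lexicographically smooth right-hand side, Khan and Barton described the lexicographic derivatives of the solution and placed them in the plenary hull of Clarke's generalized Jacobian. In this article, the lexicographic derivatives of any lexicographically smooth mapping between Euclidean spaces are shown to lie in the generalized Jacobian itself, which answers their open question. The main result goes further when the right-hand side is *lexicographically semismooth*. This property, introduced here, holds for all finite compositions of piecewise differentiable, convex, and locally Lipschitz definable functions. The ODE solution inherits it, and its lexicographic derivatives then lie in the B-subdifferential. Their closure is exactly the set of limiting Jacobians that are approached on sets of positive upper density. Lexicographic smoothness and strong semismoothness together do not suffice for this. For lexicographically semismooth data and almost every direction, a B-subdifferential element is also obtained from one directional sensitivity and one linear adjoint ODE and, for autonomous systems, as a limit of differentiated Euler schemes.

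**Keywords** Generalized Jacobians · Lexicographic differentiation · Semismoothness · Sensitivity analysis · Ordinary differential equations

**Mathematics Subject Classification** 49J52 · 34A12 · 90C31

## 1 Introduction

The *B-subdifferential* of a locally Lipschitz continuous mapping collects the limits of its classical Jacobians. Its convex hull is *Clarke's generalized Jacobian* [1], and the *plenary hull* of the latter may be larger still. It matters which of these sets contains a computed matrix. The semismooth Newton method of Qi and Sun [2] assumes that the whole generalized Jacobian is nonsingular at the solution. Qi's variant [3] assumes this only of the B-subdifferential, but must be supplied with B-subdifferential elements. This article concerns such elements for solutions of nonsmooth parametric ordinary differential equations (ODEs).

Formal linearization of a nonsmooth ODE yields a linear differential inclusion [1, Section 7.4]. Its reachable sets form a linear Newton approximation of the solution when the right-hand side is semismooth [4], and a conservative Jacobian when it is path differentiable [5]. However, they may contain matrices outside the generalized Jacobian [6, Example 4.2].

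Khan and Barton [6, Theorem 4.2] instead propagate Nesterov's lexicographic derivatives [7] through an auxiliary ODE. They prove that the resulting matrices lie in the plenary hull, and leave open whether lexicographic derivatives always lie in the generalized Jacobian. This is known for scalar-valued functions [7]. For piecewise differentiable functions, lexicographic derivatives even lie in the B-subdifferential [8]. These results are reviewed in [9], and a recent survey [10, Section 6.3] still cautions against extending them to general vector-valued mappings. The result of [8] does not cover ODEs: Example A.1 in the appendix shows that a piecewise linear ODE need not have a piecewise differentiable solution map. A different approach [11] gives Clarke subgradients of scalar outputs of ODEs with two parameters.

The goal of this article is to strengthen the theorem of Khan and Barton in two stages. First, under their hypotheses, the plenary hull is removed. Second, the convex hull is removed as well, provided that the right-hand side is *lexicographically semismooth* along the reference trajectory. Under this hypothesis, the matrices produced by the auxiliary ODE are also identified exactly, up to closure. Lexicographic semismoothness holds for piecewise differentiable functions, for convex functions, and for locally Lipschitz functions definable in an o-minimal structure, such as semialgebraic ones. It is preserved by composition, by bi-Lipschitz inversion, and by solving ODEs. No transversality is assumed, so a trajectory may graze a kink, remain on it, or cross it infinitely often. Example 4.1 shows that ordinary semismoothness, even in its strong form, cannot replace this hypothesis.

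Adjoints and numerical methods were also raised as open directions in [6]. For lexicographically semismooth data, a linear adjoint ODE is shown here to give a B-subdifferential element at any prescribed parameter value, for almost every auxiliary direction. The idea of selecting branches with a generic direction and then differentiating in reverse mode comes from work on finite programs, notably by Kakade and Lee [12]. For autonomous systems, a differentiated Euler scheme converges to the same element, provided that its step is asymptotically smaller than a perturbation applied to the parameter. No finite-switching property, such as that of [13], is needed.

Section 2 fixes notation and recalls the result of [6]. Section 3 compares generalized derivatives and develops the calculus of lexicographic semismoothness. Section 4 treats ODEs and contains the main result, Theorem 4.2.

## 2 Background

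Vectors carry the Euclidean norm, and matrices the induced norm. Lebesgue measure is denoted by $|\cdot|$, and the open ball with center $x$ and radius $r$ by $\mathbb B(x,r)$. Throughout, $X\subset\mathbb R^n$ is open.

### 2.1 Set-Valued Mappings

A *field* on $X$ is a locally bounded mapping $G:X\rightrightarrows\mathbb R^{m\times n}$ with nonempty values and with a graph that is closed in $X\times\mathbb R^{m\times n}$. Fields are compact-valued and upper-semicontinuous. Pointwise convex hulls and products of fields are fields, as are compositions of fields with continuous functions. Inclusions between fields are meant pointwise.

### 2.2 Directional Derivatives and Generalized Jacobians

Let $f:X\to\mathbb R^m$ be locally Lipschitz continuous. If $f$ is directionally differentiable at $x$, then

$$f'(x;d)=\lim_{\tau\downarrow0,\ e\to d}\frac{f(x+\tau e)-f(x)}{\tau},\qquad\forall d\in\mathbb R^n.\tag{1}$$

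Thus the difference quotients converge uniformly on bounded sets, $f'(x;\cdot)$ is Lipschitz continuous, and directional derivatives obey the chain rule [14]. If $f'(x;\cdot)$ is linear, then $f$ is differentiable at $x$, with Jacobian $Jf(x)$.

The B-subdifferential $\partial_{\rm B}f(x)$ is the set of limits of $Jf(x_i)$ along sequences $x_i\to x$ of points of differentiability. Clarke's generalized Jacobian is $\partial f(x):=\operatorname{conv}\partial_{\rm B}f(x)$. Both $\partial_{\rm B}f$ and $\partial f$ are fields. The limiting Jacobians that are approached with positive upper density form the set

$$\partial_{\rm D}f(x):=\left\{A:\ \limsup_{r\downarrow0}\frac{|\{y\in\mathbb B(x,r):\|Jf(y)-A\|<\varepsilon\}|}{|\mathbb B(x,r)|}>0,\quad\forall\varepsilon>0\right\}.$$

This is a closed subset of $\partial_{\rm B}f(x)$.

A continuous function $W:\mathbb R^{m\times n}\to\mathbb R$ is *quasiconvex* in Morrey's sense iff $W(A)\le\int_{(0,1)^n}W(A+Ju)$ for every $A$ and every smooth, compactly supported $u:(0,1)^n\to\mathbb R^m$. Examples are linear functions and, when $m=n$, the functions $\pm\det$. Morrey's theorem [15, Ch. 8] states that, for such $W$,

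$$\int_{\mathbb B}W(Ju)\le\liminf_{i\to\infty}\int_{\mathbb B}W(Ju_i)$$

whenever $u_i\to u$ uniformly on a ball $\mathbb B$ with a common Lipschitz constant. For linear $W$, this follows directly from the divergence theorem.

### 2.3 Lexicographic Differentiation

The function $f$ is *lexicographically smooth* (L-smooth) at $x$ [7] iff, for every $\ell\in\mathbb N$ and $M=[m_1\ \cdots\ m_\ell]\in\mathbb R^{n\times\ell}$, the functions

$$f^{(0)}_{x,M}:=f'(x;\cdot),\qquad f^{(j)}_{x,M}:=[f^{(j-1)}_{x,M}]'(m_j;\cdot),\quad j=1,\dots,\ell,$$

exist on $\mathbb R^n$. Following [8], write

$$f'(x;M):=\big[f^{(0)}_{x,M}(m_1)\ \cdots\ f^{(\ell-1)}_{x,M}(m_\ell)\big].$$

If $M$ is square and nonsingular, then $f^{(n)}_{x,M}$ is linear. Its matrix $J_{\rm L}f(x;M)$ is a *lexicographic derivative*, and

$$f'(x;M)=J_{\rm L}f(x;M)\,M.\tag{2}$$

The set of all lexicographic derivatives at $x$ is $\partial_{\rm L}f(x)$. Compositions of L-smooth functions are L-smooth, with $(f\circ g)'(x;M)=f'(g(x);g'(x;M))$ [7, 8].

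Two consequences of the definition will be used. If $f$ is differentiable at $x$, then it is L-smooth there and $\partial_{\rm L}f(x)=\{Jf(x)\}$. If $f$ is L-smooth at $x$ and $f'(x;\cdot)$ is differentiable at $m_1$, then $J_{\rm L}f(x;M)=J[f'(x;\cdot)](m_1)$.

### 2.4 Nonsmooth Parametric ODEs

**Assumption 2.1** Let $T:=[t_0,t_f]$, and let $N\subset\mathbb R^n$ be open. The function $f:T\times N\to\mathbb R^n$ is measurable in its first argument. Each $f_t:=f(t,\cdot)$ has a Lipschitz constant $k(t)$ on $N$, where $k$ is integrable. For some $c=c_0$, the ODE

$$\dot x(t,c)=f_t(x(t,c)),\qquad x(t_0,c)=c\tag{3}$$

has an absolutely continuous solution $\bar x:T\to N$.

By standard Carathéodory theory [16, §1], the set $U$ of those $c$ for which (3) has a solution $T\to N$ is open, and these solutions are unique. Write $x_t:=x(t,\cdot)$ and $\kappa:=\exp\int_Tk$. Gronwall's inequality, applied forward and backward in time, gives

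$$\kappa^{-1}\|c-c'\|\le\|x_t(c)-x_t(c')\|\le\kappa\|c-c'\|,\qquad\forall c,c'\in U.\tag{4}$$

Replacing $f_t$ by zero on a null set of times does not change any solution. This is done without comment when a hypothesis holds only for almost every $t$.

**Theorem 2.1** (Khan and Barton [6, Theorem 4.2]) *Suppose that Assumption 2.1 holds and that $f_t$ is L-smooth on $N$ for almost every $t$. Then each $x_t$ is L-smooth at $c_0$. For each $M\in\mathbb R^{n\times\ell}$, the mapping $t\mapsto x_t'(c_0;M)$ is the unique solution $A(\cdot,M)$ of*

$$\dot A(t)=f_t'(\bar x(t);A(t)),\qquad A(t_0)=M.\tag{5}$$

The statement in [6] also asks for a connected domain and an integrable bound on $\|f_t\|$. Under Assumption 2.1, both hold on a small tube around the trajectory.

## 3 Relating Generalized Derivatives

This section proves that $\partial_{\rm L}f(x)\subset\partial f(x)$ for every L-smooth function. It then introduces a class of functions for which $\operatorname{cl}\partial_{\rm L}f(x)=\partial_{\rm D}f(x)\subset\partial_{\rm B}f(x)$. All functions $f$ and $g$ in this section are locally Lipschitz continuous.

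### 3.1 Lexicographic Derivatives and Clarke's Generalized Jacobian

The argument in [6] uses the mean value theorem on segments, which tests a matrix against one vector at a time. Averaging over balls tests the whole matrix at once. Such averaging is classical; compare Imbert's integral formula for the support function of the generalized Jacobian [17].

**Theorem 3.1** *Suppose that $f:X\to\mathbb R^m$ is L-smooth at $x$, and that $G$ is a field with $Jf(y)\in G(y)$ for almost every $y\in X$. Then, for each quasiconvex $W$,*

$$W(A)\le\max_{H\in G(x)}W(H),\qquad\forall A\in\partial_{\rm L}f(x).$$

*Consequently $\partial_{\rm L}f(x)\subset\operatorname{conv}G(x)$, and in particular $\partial_{\rm L}f(x)\subset\partial f(x)$.*

*Proof* Let $\mu$ denote the maximum. Consider any $g$ that is directionally differentiable at a point $z$, and suppose that for each $\varepsilon>0$, $W(Jg)\le\mu+\varepsilon$ almost everywhere on some neighborhood of $z$. On any ball $\mathbb B$, the functions $g_\tau(d):=(g(z+\tau d)-g(z))/\tau$ converge uniformly to $g'(z;\cdot)$ as $\tau\downarrow0$, with a common Lipschitz constant. Since $Jg_\tau(d)=Jg(z+\tau d)$,

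$$\int_{\mathbb B}W(J[g'(z;\cdot)])\le\liminf_{\tau\downarrow0}\int_{\mathbb B}W(Jg_\tau)\le\mu|\mathbb B|.$$

By Lebesgue's differentiation theorem, $W(J[g'(z;\cdot)])\le\mu$ almost everywhere on $\mathbb R^n$.

Since $G$ is upper-semicontinuous, this observation applies to $(g,z)=(f,x)$. For a nonsingular $M$, it then applies successively to $(f^{(0)}_{x,M},m_1),\dots,(f^{(n-1)}_{x,M},m_n)$. The last application gives $W(J_{\rm L}f(x;M))\le\mu$.

Letting $W$ range over the linear functions, the separation theorem yields $J_{\rm L}f(x;M)\in\operatorname{conv}G(x)$. The last claim is the case $G=\partial_{\rm B}f$. □

Nonlinear choices of $W$ give further information. For example, if $m=n$ and every element of $\partial_{\rm B}f(x)$ has a positive determinant, then so does every lexicographic derivative at $x$. The theorem also recovers Warga's result [18] that null sets may be ignored in the definition of $\partial f$.

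**Corollary 3.1** *If $G$ is a field with $Jf(y)\in G(y)$ for almost every $y\in X$, then $\partial f\subset\operatorname{conv}G$.*

*Proof* Theorem 3.1 gives $Jf(y)\in\operatorname{conv}G(y)$ at every point of differentiability. The field $\operatorname{conv}G$ has a closed graph and convex values. □

### 3.2 Lexicographic Semismoothness and the B-Subdifferential

For a field $G$ on $X$ and a point $x\in X$, define the *directional limit*

$$G_x(d):=\Big\{\lim_{i\to\infty}H_i:\ H_i\in G(x+\tau_id_i),\ \tau_i\downarrow0,\ d_i\to d\Big\}.$$

Local boundedness and a diagonal argument show that $G_x$ is a field on $\mathbb R^n$. Its values are subsets of $G(x)$, and $G_x(sd)=G_x(d)$ for $s>0$. Such limits underlie the definition of semismoothness [2, 19]. Here they are iterated in parallel with Nesterov's construction:

$$G^{(0)}_{x,M}:=G_x,\qquad G^{(j)}_{x,M}:=\big(G^{(j-1)}_{x,M}\big)_{m_j}.$$

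**Definition 3.1** A field $G$ *fits* $f$ at $x$ iff $f$ is L-smooth at $x$ and, for every $\ell\in\mathbb N$, $M\in\mathbb R^{n\times\ell}$, and $j\in\{0,\dots,\ell\}$,

$$Hd=f^{(j)}_{x,M}(d),\qquad\forall d\in\mathbb R^n,\quad\forall H\in G^{(j)}_{x,M}(d).\tag{6}$$

The function $f$ is *lexicographically semismooth* (L-semismooth) at $x$ iff $\partial_{\rm B}f$ fits $f$ at $x$.

The next lemma shows that $\partial f$ may equally be used in this definition. With $G=\partial f$, the case $j=0$ of (6) is ordinary semismoothness.

**Lemma 3.1** *If $G$ fits $f$ at $x$, then the following hold.*

1. *Every field contained in $\operatorname{conv}G$ fits $f$ at $x$.*
2. *The field $G_x$ fits $f'(x;\cdot)$ at every point of $\mathbb R^n$.*
3. *For nonsingular $M$, $G^{(n-1)}_{x,M}(m_n)=\{J_{\rm L}f(x;M)\}$. In particular, $\partial_{\rm L}f(x)\subset G(x)$.*
4. *If $G$ fits $f$ at every point of $X$, then $\partial_{\rm B}f\subset G$, and $f$ is L-semismooth on $X$.*

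*Proof* For any field $K$, Carathéodory's theorem and passage to subsequences give $(\operatorname{conv}K)_z\subset\operatorname{conv}(K_z)$. Directional limits also preserve inclusions. By induction, $K\subset\operatorname{conv}G$ implies $K^{(j)}_{x,M}\subset\operatorname{conv}G^{(j)}_{x,M}$, which proves Property 1.

Property 2 is (6) for the matrices $[z\ \,M]$ with $z\in\mathbb R^n$.

For Property 3, observe that

$$\emptyset\ne G^{(n-1)}_{x,M}(m_n)\subset\cdots\subset G^{(0)}_{x,M}(m_1)\subset G(x).$$

Any $H$ in the smallest of these sets satisfies $Hm_j=f^{(j-1)}_{x,M}(m_j)$ for every $j$. Thus $HM=f'(x;M)$, and (2) gives $H=J_{\rm L}f(x;M)$.

In the setting of Property 4, Property 3 gives $Jf(y)\in G(y)$ wherever $Jf(y)$ exists. Hence $\partial_{\rm B}f\subset G$, and Property 1 applies. □

The following lemma uses only the case $j=0$ of (6). It is known in the theory of semismooth derivatives [20, 21], and a short proof is included for completeness.

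**Lemma 3.2** *If $G$ fits $g$ at every point of $\mathbb R^n$, then $G(y)=\{Jg(y)\}$ for almost every $y$.*

*Proof* Fix a coordinate vector $e$ and $\varepsilon>0$. The set $Z:=\{y:\operatorname{diam}(G(y)e)\ge\varepsilon\}$ is closed. For any $y$, applying (6) with $j=0$ and $d=\pm e$ shows that $\operatorname{diam}(G(y+se)e)\to0$ as $s\to0$ with $s\neq0$. Hence $Z$ meets each line parallel to $e$ in a discrete set, and $|Z|=0$ by Fubini's theorem.

Taking a countable union over $e$ and $\varepsilon$ shows that $G$ is single-valued almost everywhere. Lemma 3.1(4) and Rademacher's theorem identify its value. □

**Theorem 3.2** *If $f$ is L-semismooth at $x$, then*

$$\operatorname{cl}\partial_{\rm L}f(x)=\partial_{\rm D}f(x)\subset\partial_{\rm B}f(x).$$

*Proof* Let $G:=\partial_{\rm B}f$ and $g:=f'(x;\cdot)$. By Lemmas 3.1(2) and 3.2, there is a set $\Omega\subset\mathbb R^n\setminus\{0\}$ of full measure on which $G_x(d)=\{Jg(d)\}$. Define $C:=\operatorname{cl}\{Jg(d):d\in\Omega\}$. Both $\operatorname{cl}\partial_{\rm L}f(x)$ and $\partial_{\rm D}f(x)$ will be shown to equal $C$.

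Completing $d\in\Omega$ to a basis shows that $Jg(d)\in\partial_{\rm L}f(x)$. Thus $C\subset\operatorname{cl}\partial_{\rm L}f(x)$. Conversely, let $K(d)$ be the set of limits of $Jg(d_i)$ with $d_i\in\Omega$ and $d_i\to d$. Since $\Omega$ is dense, $K$ is a field. It is contained in $G_x$, and its values lie in $C$. Given a nonsingular $M$, take successive directional limits of $K$ at $m_1,\dots,m_{n-1}$, and evaluate the result at $m_n$. This gives a nonempty subset of both $C$ and $G^{(n-1)}_{x,M}(m_n)$. By Lemma 3.1(3), $J_{\rm L}f(x;M)\in C$. Hence $\operatorname{cl}\partial_{\rm L}f(x)=C$.

Next, fix $d\in\Omega$ and $\varepsilon>0$. Since $G_x(d)=\{Jg(d)\}$, there is $\delta>0$ such that $\|H-Jg(d)\|<\varepsilon$ whenever $H\in G(x+\tau e)$, $0<\tau<\delta$, and $\|e-d\|<\delta$. Thus $\|Jf-Jg(d)\|<\varepsilon$ almost everywhere on $\mathbb B(x+\tau d,\tau\delta)$. This ball occupies a fixed positive fraction of $\mathbb B(x,\tau(\|d\|+\delta))$. It follows that $Jg(d)\in\partial_{\rm D}f(x)$, and so $C\subset\partial_{\rm D}f(x)$.

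Finally, suppose that $\operatorname{dist}(A,C)>\varepsilon>0$, and let $r_i\downarrow0$. For almost every $d\in\mathbb B(0,1)$, the Jacobians $Jf(x+r_id)$ exist for all large $i$ and converge to $Jg(d)\in C$. By dominated convergence,

$$|\{d\in\mathbb B(0,1):\|Jf(x+r_id)-A\|<\varepsilon\}|\to0.$$

Therefore $A\notin\partial_{\rm D}f(x)$. □

The inclusion in Theorem 3.2 can be strict. The piecewise differentiable function $f(z)=\max(0,\min(z_2,z_1^2-z_2))$ has $\partial_{\rm L}f(0)=\{0\}$, whereas $\partial_{\rm B}f(0)$ contains $[0\ \,1]$, which is attained on a cusp.

### 3.3 Classes of Lexicographically Semismooth Functions

The following principle reduces (6) to a first-order statement, for any family of functions that is stable under directional differentiation.

**Lemma 3.3** *Let $\mathcal C$ be a family of triples $(f,G,x)$, where $G$ is a field on a neighborhood of $x$. Suppose that each member satisfies the following conditions:*

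*(i) $f$ is directionally differentiable at $x$, and $Hd=f'(x;d)$ for all $d$ and all $H\in G_x(d)$;*

*(ii) there is a field $\tilde G\supset G_x$ such that $(f'(x;\cdot),\tilde G,z)\in\mathcal C$ for every $z\in\mathbb R^n$.*

*Then $G$ fits $f$ at $x$ for every $(f,G,x)\in\mathcal C$.*

*Proof* Fix a member and a matrix $M$. It is shown by induction on $j$ that $f^{(j)}_{x,M}$ exists, that (6) holds, and that some field $K_j\supset G^{(j)}_{x,M}$ satisfies $(f^{(j)}_{x,M},K_j,z)\in\mathcal C$ for all $z$. The case $j=0$ is the hypothesis. For the inductive step, apply (i) and (ii) to $(f^{(j-1)}_{x,M},K_{j-1},m_j)$, and note that $(K_{j-1})_{m_j}\supset G^{(j)}_{x,M}$. □

**Proposition 3.1**

1. *If $G$ fits $g$ at $x$ and $F$ fits $f$ at $g(x)$, then $y\mapsto F(g(y))\,G(y)$ fits $f\circ g$ at $x$.*
2. *A function is L-semismooth at $x$ iff all of its components are. If $g$ is L-semismooth at $x$ and $f$ is L-semismooth at $g(x)$, then $f\circ g$ is L-semismooth at $x$.*
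3. *If $f$ is a bi-Lipschitz bijection between open subsets of $\mathbb R^n$ and is L-semismooth at $x$, then $f^{-1}$ is L-semismooth at $f(x)$.*

*Proof* For Part 1, let $\mathcal C$ consist of all triples $(f\circ g,P,x)$ of the described form, with $P(y):=F(g(y))G(y)$. By (1) and local boundedness,

$$P_x(d)\subset F_{g(x)}(g'(x;d))\,G_x(d).$$

Each matrix on the right maps $d$ to $f'(g(x);g'(x;d))=(f\circ g)'(x;d)$, which gives (i). By Lemma 3.1(2), the right-hand side serves as $\tilde G$ in (ii).

For Part 2, note that selecting rows of a fitting field preserves (6), as does stacking fitting fields. By Corollary 3.1, $\partial f_a$ is contained in the field of $a$th rows of $\partial f$. Also, $\partial_{\rm B}f$ is contained in the stack of the fields $\partial f_a$. This proves the first assertion. The second may then be checked for scalar-valued $f$. In that case, Clarke's chain rule [1, Theorem 2.6.6] gives

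$$\partial(f\circ g)(y)\subset\operatorname{conv}\big(\partial f(g(y))\,\partial g(y)\big),$$

and Part 1 and Lemma 3.1(1) apply.

For Part 3, let $\mathcal C$ consist of the triples $(f^{-1},K,f(x))$ in which $f$ is such a bijection, $G$ is a field of nonsingular matrices that fits $f$ at $x$, and $K(w):=\{H^{-1}:H\in G(f^{-1}(w))\}$. The values of $G$ over a compact set form a compact set of nonsingular matrices, so $K$ is a field.

The function $f'(x;\cdot)$ inherits both Lipschitz bounds of $f$. Given $e$, every cluster point $d$ of the bounded quotients $(f^{-1}(f(x)+\tau e)-x)/\tau$ as $\tau\downarrow0$ satisfies $f'(x;d)=e$, by (1). Hence $f'(x;\cdot)$ is a bi-Lipschitz bijection of $\mathbb R^n$, and $(f^{-1})'(f(x);\cdot)$ exists and is its inverse.

Every element of $K_{f(x)}(e)$ has the form $H^{-1}$ with $H\in G_x(d)$, and then $Hd=e$. This gives (i). Condition (ii) follows by using $f'(x;\cdot)$ and $G_x$ in place of $f$ and $G$. Lastly, the choice $G=\partial_{\rm B}f$ yields $K=\partial_{\rm B}(f^{-1})$. □

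Below, *definable* refers to a fixed o-minimal structure on the real field. The monotonicity theorem, definable choice, and the dimension formula for fibers are used as in [22].

**Proposition 3.2** *Each of the following conditions implies that $f$ is L-semismooth at $x$:*

1. *$f$ is piecewise differentiable near $x$, that is, a continuous selection of finitely many $C^1$ functions;*
2. *$f$ is scalar-valued, and is Clarke regular and semismooth at $x$, as is the case when $f$ is convex;*
3. *$f$ is definable and Lipschitz continuous on a ball about $x$.*

*Proof* **Case 1.** A continuous selection $f$ of $C^1$ functions $\varphi_1,\dots,\varphi_r$ is locally Lipschitz continuous and directionally differentiable [14, Section 4.1]. Associate with it the field $G(y):=\{J\varphi_a(y):\varphi_a(y)=f(y)\}$.

If $H\in G_x(d)$, then $H=J\varphi_a(x)$ for an index $a$ such that $\varphi_a=f$ along a sequence $x+\tau_id_i$ with $\tau_i\downarrow0$ and $d_i\to d$. Hence $\varphi_a(x)=f(x)$ and $Hd=f'(x;d)$. This also shows that $f'(x;\cdot)$ is a continuous selection of the linear maps $J\varphi_a(x)$, and that its associated field contains $G_x$. By Lemma 3.3, $G$ fits $f$ at every point, and Lemma 3.1(4) applies.

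**Case 2.** Let $\mathcal C$ consist of the triples $(f,\partial f,x)$ with $f$ regular and semismooth at $x$. It includes all convex functions [1, 19]. Condition (i) is semismoothness. Regularity means that $f'(x;\cdot)$ is the support function of $\partial f(x)$. Thus any $H\in(\partial f)_x(d)$ satisfies $Hv\le f'(x;v)$ for all $v$, with equality at $v=d$. So $H$ is a subgradient of the convex function $f'(x;\cdot)$ at $d$, which gives (ii).

**Case 3.** After composition with the projection onto a small closed ball about $x$, the function $f$ may be assumed to be defined on $\mathbb R^n$. Let $\mathcal C$ consist of the triples in which $f$ and $G$ are definable on $\mathbb R^n$ and have the following property. Whenever $\gamma$ and $H$ are definable functions on an open interval $I$ with $H(s)\in G(\gamma(s))$,

$$(f\circ\gamma)'(s)=H(s)\gamma'(s)\quad\text{for all but finitely many }s\in I.\tag{7}$$

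For a definable, locally Lipschitz scalar function, the chain rule holds with every Clarke subgradient at almost every time along any absolutely continuous curve [23, Theorem 5.8]. Definable curves are piecewise $C^1$, and definable null subsets of $\mathbb R$ are finite. Applying this row by row shows that $(f,\partial_{\rm B}f,x)\in\mathcal C$.

Now consider any member of $\mathcal C$. The function $f'(x;\cdot)$ exists by the monotonicity theorem, and both it and $G_x$ are definable. It suffices to prove (7) for this pair. Indeed, that gives (ii), and the choice $\gamma(s)=sd$ for $s>0$, with a constant $H\in G_x(d)$, then gives (i).

The following auxiliary fact is needed: *if $w:I\times(0,1)\to\mathbb R$ is definable and $w(s,\tau)\to0$ as $\tau\downarrow0$ for each $s$, then $\partial_sw(s,\tau)\to0$ for all but finitely many $s$.*

To prove it, note that the set where $\partial_sw$ does not exist has a finite fiber over each $\tau$. It therefore has dimension at most one, and so has finite fibers over all but finitely many $s$. For those $s$, the modulus of $\partial_sw(s,\tau)$ has a limit in $[0,\infty]$. Suppose that this limit is nonzero for infinitely many $s$, and hence on an interval. Then, for some $i\in\mathbb N$, the definable set

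$$\{s:\ \partial_sw(s,\tau)\text{ exists and has modulus at least }1/i\text{ for all }\tau<1/i\}$$

is infinite, and so contains an interval $[a,b]$ with $a<b$. The mean value theorem gives $|w(b,\tau)-w(a,\tau)|\ge(b-a)/i$ for all small $\tau$, which is a contradiction.

Let $\gamma$ and $H$ be definable, with $H(s)\in G_x(\gamma(s))$. Choose definably a point $(e(s,\tau),L(s,\tau))$ of the closed set $\{(e,L):L\in G(x+\tau e)\}$ that is nearest to $(\gamma(s),H(s))$. For fixed $s$, the distance between these points has lower limit zero as $\tau\downarrow0$, and so tends to zero by the monotonicity theorem. By (1),

$$u(s,\tau):=\frac{f(x+\tau e(s,\tau))-f(x)}{\tau}\to f'(x;\gamma(s)).$$

For each $\tau$, (7) gives $\partial_su=L\,\partial_se$ outside a finite set of $s$. By the dimension argument above, for all but finitely many $s$ this identity holds for all small $\tau$. Apply the auxiliary fact to the components of $e-\gamma$ and $u-f'(x;\gamma)$, and let $\tau\downarrow0$. This yields (7) for $f'(x;\cdot)$ and $G_x$, as required. □

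The stability of (7) in Case 3 is an instance of a phenomenon established by Schechtman [24] for limits of definable families, by stratification methods.

## 4 Generalized Derivatives for Solutions of Parametric ODEs

This section shows that fitting fields can be propagated through an ODE. The main theorem follows, and the same propagation result is then used to justify adjoints and discretization.

### 4.1 Propagating Fitting Fields

Part 1 of the next lemma is due to Pang and Stewart [4] and Khan and Barton [6, Theorem 4.1]. It is proved here because directional differentiability is assumed only along one trajectory.

**Lemma 4.1** *Suppose that Assumption 2.1 holds.*

1. *Let $c\in U$, and let $f_t$ be directionally differentiable at $x(t,c)$ for almost every $t$. Then each $x_t$ is directionally differentiable at $c$, and $y(t)=x_t'(c;d)$ is the unique solution of $\dot y(t)=f_t'(x(t,c);y(t))$ with $y(t_0)=d$.*
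2. *For almost every $c\in U$, $f_t$ is differentiable at $x(t,c)$ for almost every $t$. For such $c$, $V(t)=Jx_t(c)$ exists for all $t$ and solves $\dot V(t)=Jf_t(x(t,c))V(t)$ with $V(t_0)=I$.*

*Proof* The function $f_t'(x(t,c);v)$ is measurable in $t$, is $k(t)$-Lipschitz in $v$, and vanishes at $v=0$. Hence the ODE in Part 1 has a unique solution $y$ on $T$. For small $\tau>0$, Gronwall's inequality gives

$$\left\|\frac{x_t(c+\tau d)-x_t(c)}{\tau}-y(t)\right\|\le\kappa\int_T\left\|\frac{f_s(x(s,c)+\tau y(s))-f_s(x(s,c))}{\tau}-f_s'(x(s,c);y(s))\right\|ds.$$

The integrand is at most $2k(s)\|y(s)\|$ and tends to zero almost everywhere. Part 1 follows by dominated convergence.

Let $Z$ be the set of $(t,c)\in T\times U$ for which $f_t$ is not differentiable at $x(t,c)$. It is measurable, since differentiability of a Lipschitz function can be tested with rational steps and directions. By (4) and Rademacher's theorem, each section of $Z$ with fixed $t$ is a Lipschitz image of a null set, and so is null. Fubini's theorem and Part 1 now give Part 2. □

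For an integrable function $B:T\to\mathbb R^{n\times n}$, let $V_B$ denote the solution of $\dot V=BV$ with $V(t_0)=I$. The following compactness property is standard.

**Lemma 4.2** *Let $B_i$ be measurable, with $\|B_i(t)\|\le b(t)$ for an integrable function $b$. Then there is a measurable $B$ such that $V_{B_i}\to V_B$ uniformly along a subsequence, and such that, for almost every $t$, $B(t)$ lies in the convex hull of the cluster points of $\{B_i(t)\}$.*

*Proof* By the Dunford–Pettis and Arzelà–Ascoli theorems, along a subsequence, $B_i$ converges weakly in $L^1$ to some $B$, and $V_{B_i}$ converges uniformly. Passing to the limit in $V_{B_i}(t)=I+\int_{t_0}^tB_iV_{B_i}$ identifies the limit as $V_B$.

By Mazur's lemma, convex combinations of tails of the sequence converge to $B$ almost everywhere. For almost every $t$, the distance from $B_i(t)$ to its compact set of cluster points tends to zero. The last assertion follows. □

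Under Assumption 2.1, call a family $\{G_t\}_{t\in T}$ of convex-valued fields on $N$ *admissible* iff there is an integrable function $b$ such that, for almost every $t$:

- $\partial f_t\subset G_t$;
- every matrix in every value of $G_t$ has norm at most $b(t)$;
- $G_t$ fits $f_t$ at $\bar x(t)$.

If $f_t$ is L-semismooth at $\bar x(t)$ for almost every $t$, then $G_t:=\partial f_t$ is admissible. For an admissible family and $c\in U$, define

$$\Gamma_t(c):=\{V_B(t):\ B\text{ is measurable, and }B(s)\in G_s(x(s,c))\text{ for almost every }s\in T\}.$$

When $G_t=\partial f_t$, these are the reachable sets discussed in Section 1. The next theorem, together with Lemma 3.1(3), shows that iterated directional limits along a basis remove all of their spurious elements.

**Theorem 4.1** *Suppose that Assumption 2.1 holds and that $\{G_t\}$ is admissible. Then, for each $t\in T$, $\Gamma_t$ is a field on $U$ that fits $x_t$ at $c_0$. Moreover, $x_t$ is L-semismooth at $c_0$.*

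*Proof* The elements of $\Gamma_t(c)$ have norm at most $\exp\int_Tb$. Each $G_s$ has a closed graph and convex values, so Lemma 4.2 shows that $\Gamma_t$ has a closed graph. By Lemma 4.1(2), $Jx_t(c)\in\Gamma_t(c)$ for almost every $c\in U$. Boundedness and closedness then imply that $\Gamma_t(c)$ is nonempty for every $c\in U$. Thus $\Gamma_t$ is a field, and Corollary 3.1 gives

$$\partial x_t\subset\operatorname{conv}\Gamma_t.\tag{8}$$

Fix $t$. Let $\mathcal C$ consist of all triples $(x_t,\Gamma_t,c_0)$ that arise from an ODE on $T$ satisfying Assumption 2.1, together with an admissible family. The conditions of Lemma 3.3 will be verified.

Given a member of $\mathcal C$, define

$$g_s:=f_s'(\bar x(s);\cdot),\qquad\tilde G_s:=\operatorname{conv}\,(G_s)_{\bar x(s)},$$

and consider the ODE

$$\dot y(s,d)=g_s(y(s,d)),\qquad y(t_0,d)=d.\tag{9}$$

This ODE satisfies Assumption 2.1 with $N=\mathbb R^n$ and any initial value. By Lemma 4.1(1), its solution map at time $t$ is $x_t'(c_0;\cdot)$. By Lemma 3.1, for almost every $s$, the field $\tilde G_s$ fits $g_s$ at every point and contains $\partial g_s$. It is also bounded by $b(s)$. Hence $\{\tilde G_s\}$ is admissible for (9) at every initial value. If $\tilde\Gamma_t$ is the associated field, then

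$$(x_t'(c_0;\cdot),\tilde\Gamma_t,z)\in\mathcal C,\qquad\forall z\in\mathbb R^n.$$

To obtain (ii), it remains to show that $(\Gamma_t)_{c_0}\subset\tilde\Gamma_t$. Let $H\in(\Gamma_t)_{c_0}(d)$. Then $H=\lim_iV_{B_i}(t)$, where $\tau_i\downarrow0$, $d_i\to d$, and $B_i(s)\in G_s(x(s,c_0+\tau_id_i))$ almost everywhere. By (1), for each $s$,

$$x(s,c_0+\tau_id_i)=\bar x(s)+\tau_ie_i(s),\qquad\text{with }e_i(s)\to y(s,d).$$

Thus, for almost every $s$, all cluster points of $\{B_i(s)\}$ lie in $(G_s)_{\bar x(s)}(y(s,d))$. Lemma 4.2 provides a measurable $B$ with $H=V_B(t)$ and $B(s)\in\tilde G_s(y(s,d))$ almost everywhere. Therefore $H\in\tilde\Gamma_t(d)$.

For the same $B$, the case $j=0$ of (6) for $G_s$ gives

$$B(s)\,y(s,d)=g_s(y(s,d))=\dot y(s,d)\quad\text{for almost every }s.$$

Uniqueness for linear ODEs yields $Hd=V_B(t)d=y(t,d)=x_t'(c_0;d)$, which is (i).

By Lemma 3.3, $\Gamma_t$ fits $x_t$ at $c_0$. The last claim follows from (8) and Lemma 3.1(1). □

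### 4.2 Propagating Elements of the B-Subdifferential

The following theorem is the main result of this article. Its first part has exactly the hypotheses of Theorem 2.1.

**Theorem 4.2** *Suppose that Assumption 2.1 holds and that $f_t$ is L-smooth on $N$ for almost every $t$. With $A(\cdot,M)$ denoting the unique solution of (5), define*

$$S_t:=\{A(t,M)\,M^{-1}:\ M\in\mathbb R^{n\times n},\ \det M\ne0\}.$$

1. *For each $t\in T$, $S_t\subset\partial x_t(c_0)$.*
2. *Suppose in addition that $f_s$ is L-semismooth at $\bar x(s)$ for almost every $s$. Then, for each $t\in T$, $x_t$ is L-semismooth at $c_0$, and*

$$\operatorname{cl}S_t=\partial_{\rm D}x_t(c_0)\subset\partial_{\rm B}x_t(c_0).$$

*Both smoothness hypotheses hold if, for almost every $t$, the components of $f_t$ are finite compositions of piecewise differentiable functions, convex functions, and locally Lipschitz definable functions on open sets.*

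*Proof* By Theorem 2.1 and (2), $S_t=\partial_{\rm L}x_t(c_0)$. Part 1 follows from Theorem 3.1. For Part 2, apply Theorem 4.1 with $G_s=\partial f_s$, and then Theorem 3.2. The last statement follows from Propositions 3.1 and 3.2. □

Now consider parameter-dependent initial conditions and an output function:

$$\Phi(p):=\phi(x(t_f,\psi(p))),\qquad p\in\mathbb R^q\text{ near }p_0,\qquad\psi(p_0)=c_0.$$

The function $\phi$ may be vector-valued. Parameters in the right-hand side and integral outputs are covered by appending states, with the hypotheses imposed on the augmented system.

**Assumption 4.1** Assumption 2.1 holds, $f_t$ is L-semismooth at $\bar x(t)$ for almost every $t$, $\psi$ is L-semismooth at $p_0$, and $\phi$ is L-semismooth at $\bar x(t_f)$.

**Corollary 4.1** *Under Assumption 4.1, $\Phi$ is L-semismooth at $p_0$, and*

$$\operatorname{cl}\partial_{\rm L}\Phi(p_0)=\partial_{\rm D}\Phi(p_0)\subset\partial_{\rm B}\Phi(p_0).$$

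*If $f_t$ is also L-smooth on $N$ for almost every $t$, then, for each nonsingular $M\in\mathbb R^{q\times q}$,*

$$\phi'\big(\bar x(t_f);A(t_f,\psi'(p_0;M))\big)\,M^{-1}\in\partial_{\rm B}\Phi(p_0).$$

*Proof* Combine Theorem 4.1, Proposition 3.1(2), and Theorem 3.2. By Theorem 2.1 and the chain rule of Section 2.3, the displayed matrix is $J_{\rm L}\Phi(p_0;M)$. □

No rank condition is placed on $\psi$, so its range may lie entirely in the set where $x_{t_f}$ is not differentiable.

If $\Phi$ maps into $\mathbb R^q$ and the hypotheses of the corollary hold near a root $p^*$, then a Newton method using these matrices is an instance of Qi's method [3]. It therefore converges locally and superlinearly whenever all elements of $\partial_{\rm B}\Phi(p^*)$ are nonsingular.

The next example shows that the additional hypothesis in Theorem 4.2(2) can be neither omitted nor replaced by strong semismoothness. A semismooth function $w$ is *strongly semismooth* at $z$ iff $He-w'(z;e)=O(\|e\|^2)$ for $H\in\partial w(z+e)$ as $e\to0$.

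**Example 4.1** For $z\in\mathbb R^2$ with $0<r:=\|z\|<1$, let $\theta:=\arccos(z_1/r)$, and define

$$\eta(z):=\min_{i\in\mathbb N,\ j\in\mathbb Z}\big\{|\theta-j2^{-i}|+\max(r-2^{-i},0)\big\},\qquad w(z):=r(1+\eta(z)),$$

with $w(0):=0$. Choosing $i$ with $2^{-i}\le r<2^{1-i}$ shows that

$$0\le\eta\le r-2^{-i-1}<\tfrac34r.$$

Terms with $2^{-i}\le r/4$ are at least $\frac34r$. Hence only finitely many pairs $(i,j)$ matter near any $z\ne0$.

Near such a point, $w$ is therefore a continuous selection of finitely many smooth functions of the form $r(\pm\vartheta+\rho r+\text{const})$, where $\vartheta$ is a smooth polar angle and $\rho\in\{0,1\}$. So $w$ is L-smooth and strongly semismooth away from the origin. The gradient of any active selection function has

$$\text{radial component }1+\eta+\rho r\in[1,1+2r],\qquad\text{tangential component }\pm1.\tag{10}$$

Every element of $\partial_{\rm B}w(z)$ is such a gradient, as in the proof of Proposition 3.2. In particular, $w$ is Lipschitz continuous on the open unit disc.

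Since $w(z)=r+O(r^2)$, the directional derivative at the origin is $w'(0;d)=\|d\|$. Hence $w$ is L-smooth but not differentiable at $0$, and $\partial_{\rm L}w(0)$ is the unit circle. By (10), $|Hz-w'(0;z)|\le2r^2$ for $H\in\partial w(z)$, so $w$ is strongly semismooth at $0$ as well. However, (10) also shows that every element of $\partial_{\rm B}w(0)$ has norm $\sqrt2$.

Consider the ODE $\dot z=0$, $\dot v=w(z)$ on $[0,1]$, with $c_0=0$. Its solution map is $x_t(z,v)=(z,v+tw(z))$. The block corresponding to $\partial v/\partial z$ has norm $t$ in every element of $S_t$, and norm $\sqrt2\,t$ in every element of $\partial_{\rm B}x_t(0)$. Thus

$$S_t\cap\partial_{\rm B}x_t(0)=\emptyset,\qquad\forall t\in(0,1].$$

### 4.3 Adjoint Sensitivities and Discretization

Evaluating the matrix in Corollary 4.1 requires one column of (5) for each parameter, and the right-hand side of (5) may be discontinuous in $A$ [6, Example 4.1]. For almost every choice of the first column, the remaining columns can be replaced by a linear adjoint ODE.

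**Theorem 4.3** *Suppose that Assumption 4.1 holds, and let $g_t:=f_t'(\bar x(t);\cdot)$. Let $E$ and $F$ be fields that fit $\psi'(p_0;\cdot)$ and $\phi'(\bar x(t_f);\cdot)$, respectively, at every point. For almost every $t$, let $K_t$ be a convex-valued field that fits $g_t$ at every point, and let these fields be bounded by an integrable function of $t$.*

*Then the following holds for almost every $d\in\mathbb R^q$. Let $y$ solve*

$$\dot y(t)=g_t(y(t)),\qquad y(t_0)=\psi'(p_0;d).$$

*Choose any $P\in E(d)$, any $Q\in F(y(t_f))$, and any measurable selection $B(t)\in K_t(y(t))$; such selections exist. If $\Lambda$ solves*

$$\dot\Lambda(t)=-\Lambda(t)B(t),\qquad\Lambda(t_f)=Q,$$

*then, for every nonsingular $M$ with first column $d$,*

$$\Lambda(t_0)P=J_{\rm L}\Phi(p_0;M)\in\partial_{\rm B}\Phi(p_0).$$

*Proof* Since $\Lambda V_B$ is constant, $\Lambda(t_0)P=QV_B(t_f)P$. Let $R(d)$ be the set of all these products. By Lemma 3.1(4), $\partial g_t\subset K_t$, so $\{K_t\}$ is admissible for (9) at every initial value. Theorem 4.1 and Proposition 3.1(1) show that $R$ is a field, and that it fits

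$$\phi'(\bar x(t_f);\cdot)\circ x_{t_f}'(c_0;\cdot)\circ\psi'(p_0;\cdot)=\Phi'(p_0;\cdot)$$

at every point. In particular, $R(d)$ is nonempty, so selections exist. By Lemma 3.2, $R(d)=\{J[\Phi'(p_0;\cdot)](d)\}$ for almost every $d$. This matrix equals $J_{\rm L}\Phi(p_0;M)$ by Section 2.3, and it lies in $\partial_{\rm B}\Phi(p_0)$ by Corollary 4.1. □

By Lemma 3.1, the generalized Jacobians of the three directional derivative mappings are always valid choices of $E$, $F$, and $K_t$.

Other choices are easier to evaluate. Suppose that a function is written as a finite composition of $C^1$ functions and absolute values. Apply the chain rule formally, allowing any number in $[-1,1]$ as the derivative of an absolute value at zero. By Proposition 3.1 and its proof, the resulting field fits the function everywhere. Subject to the stated bounds, convex hulls of such fields may be used in Theorem 4.3 and in the following theorem.

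**Theorem 4.4** *Suppose that Assumption 4.1 holds and that $f$ does not depend on $t$. Let $G$ be a bounded field such that the constant family $G_t=G$ is admissible; for example, $G=\partial f$. Given $d\in\mathbb R^q$, $\tau>0$, and $h=(t_f-t_0)/\nu$ with $\nu\in\mathbb N$, define*

$$\xi_0:=\psi(p_0+\tau d),\qquad\xi_{i+1}:=\xi_i+hf(\xi_i),$$

$$D:=Q\,(I+hB_{\nu-1})\cdots(I+hB_0)\,P,$$

*with arbitrary $P\in\partial\psi(p_0+\tau d)$, $B_i\in G(\xi_i)$, and $Q\in\partial\phi(\xi_\nu)$. Then, for almost every $d$ and every nonsingular $M$ with first column $d$,*

$$D\to J_{\rm L}\Phi(p_0;M)\in\partial_{\rm B}\Phi(p_0)\qquad\text{as }\tau\downarrow0\text{ and }h/\tau\to0.$$

*Proof* By Lemma 3.1, Theorem 4.3 applies with

$$E:=(\partial\psi)_{p_0},\qquad F:=(\partial\phi)_{\bar x(t_f)},\qquad K_t:=\operatorname{conv}G_{\bar x(t)}.$$

Fix a direction $d$ for which its conclusion holds, and take any sequence of choices with $\tau\to0$ and $h/\tau\to0$. Let $\xi(t)$ and $\hat B(t)$ equal $\xi_i$ and $B_i$ on $[t_0+ih,t_0+(i+1)h)$, and set $\xi(t_f):=\xi_\nu$.

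The function $f$ is bounded and Lipschitz continuous on a compact tube around $\bar x$. The usual error estimate for Euler's method therefore shows that the iterates are eventually well defined, and that

$$\|\xi(t)-x(t,\psi(p_0+\tau d))\|\le Ch,$$

with $C$ independent of $t$, $\tau$, and $h$. Since $h/\tau\to0$, it follows that

$$\frac{\xi(t)-\bar x(t)}{\tau}\to y(t),\qquad\forall t\in T.$$

Consequently, the cluster points of $P$, $Q$, and $\hat B(t)$ lie in $E(d)$, $F(y(t_f))$, and $K_t(y(t))$, respectively.

Since $G$ is bounded, $e^{hB_i}=I+hB_i+O(h^2)$ uniformly in $i$, and so $D=QV_{\hat B}(t_f)P+O(h)$. By Lemma 4.2, every cluster point of the bounded sequence of matrices $D$ is one of the products in Theorem 4.3. All of those products equal $J_{\rm L}\Phi(p_0;M)$. □

Example A.2 shows that the condition $h=o(\tau)$ cannot be relaxed to $h=O(\tau)$.

## 5 Conclusions

Theorem 3.1 answers the question of [6] affirmatively: lexicographic derivatives always belong to Clarke's generalized Jacobian. For ODEs with L-semismooth right-hand sides, Theorem 4.2 places the lexicographic derivatives of the solution in the B-subdifferential and identifies their closure exactly. Example 4.1 shows that some hypothesis beyond L-smoothness and strong semismoothness is needed for this, although L-semismoothness is not claimed to be necessary.

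Theorems 4.3 and 4.4 apply at every parameter value satisfying their hypotheses, but they exclude a null set of directions, and Theorem 4.4 provides no rate of convergence. Verifiable tests for these directions, error bounds, and extensions to right-hand sides that are discontinuous in the state remain to be studied.

## Appendix

The first example shows why the result of [8] for piecewise differentiable functions does not imply Theorem 4.2(2), even for piecewise linear ODEs.

**Example A.1** Consider the ODE $\dot u=-v$, $\dot v=u$, $\dot w=|u|$ on $[0,\pi]$, with initial state $c$. Then $u(t)=c_1\cos t-c_2\sin t$, and so

$$x_\pi(c)=\Big(-c_1,\ -c_2,\ c_3+2\sqrt{c_1^2+c_2^2}\Big).$$

The set $\partial_{\rm B}x_\pi(0)$ is infinite, whereas B-subdifferentials of piecewise differentiable functions are finite.

The second example, adapted from [6, Example 4.2], concerns the step size in Theorem 4.4.

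**Example A.2** On $[0,2]$, consider

$$\dot u=1,\qquad\dot v=u,\qquad\dot w=(1-u)\,\big|v-\tfrac12u^2\big|,\qquad(u,v,w)(0)=(0,p,0),$$

and let $\Phi(p):=w(2)$. Along the exact solution, $v-\frac12u^2=p$. Hence

$$\Phi(p)=|p|\int_0^2(1-t)\,dt=0\qquad\text{for every }p.$$

Take $p_0=0$ and $G=\partial f$. With $t_i:=ih$, the Euler iterates satisfy $u_i=t_i$ and $v_i-\frac12u_i^2=\tau d-\frac12ht_i$. Suppose that $h=\lambda\tau$ for a fixed $\lambda>0$, and that $0<d<\lambda$. With $s:=2d/\lambda\in(0,2)$,

$$D=h\sum_{i=0}^{\nu-1}(1-t_i)\operatorname{sign}(s-t_i)+O(h)\ \longrightarrow\ s(2-s)>0.$$

For a whole interval of directions, the limit therefore lies outside $\partial\Phi(0)=\{0\}$.
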